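# On learning the power law of hierarchical Completely Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the power law of latent topics can be learned from words alone. The model is the hierarchical CRM-Poisson topic model whose base measure is a sum of generalized gamma processes, with discounts $d_1>d_2>\dots$. For $n$ documents, a fixed dictionary of $W$ words and gamma object-specific measures, the optimal error for $d_1$ is of exact order $(\log n)^{-(W-1)/2}$, and the posterior attains it. We also find the exact rates for the smaller discounts and their weights, and show how the rates change with the tail of the object-specific measure. The main tool is a new information inequality: $K$ well-spread linear functionals of the random measure are no more informative about its power law than order $K$ of its atoms. The same tool shows that the optimal rate for the discount of a Pitman–Yor Gaussian location mixture on a $D$-dimensional cube is $(\log\log n/\log n)^{D/2}$.

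## 1. Introduction

Nonparametric topic models share an infinite collection of topics among documents (Teh et al., 2006). A principal reason for building them from completely random measures (CRMs) other than the gamma process is to let the topic weights follow a power law. Pandey and Dukkipati (2016) derived collapsed representations for hierarchies of CRMs coupled with Poisson processes. As an application they introduced the sum of generalized gamma processes (SGGP), and proposed to learn the power law by placing a prior on its parameters. They left open whether the posterior finds the true power law, how much data this takes, and how the answer depends on the measures in the hierarchy.

These questions are well understood for exchangeable samples with observed labels. There a discount $d$ can be estimated at rate $n^{-d/2}$, the inverse square root of the number of distinct labels (Franssen and van der Vaart, 2022; Koriyama et al., 2022; see also Balocchi et al., 2022). For a directly observed sum of stable processes, Aït-Sahalia and Jacod (2012) showed that an index is identifiable exactly when it is at least half the leading one.

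With latent labels, existing theory concerns other quantities, such as the number of components of a finite mixture (Miller and Harrison, 2014) or the mixing measure in Wasserstein distance (Nguyen, 2016; Ascolani, 2026). The discount is a property of the arbitrarily small atoms, and is not continuous in that distance. We know of no earlier rate for it, upper or lower, in a topic model or a mixture model.

We give matching upper and lower bounds. A corpus uses about $n^{d_1}$ distinct topics, but the information it carries about their power law is only polylogarithmic in $n$. Our contributions are the following.

- We find the optimal rates for the discounts and weights of the SGGP, and prove that the posterior attains them (Theorem 3.1).
- We prove an information inequality for linear functionals of the SGGP, with no logarithmic loss in their number (Theorem 3.4).
- We show that the logarithmic barrier comes from the light tail of the object-specific measure. With a polynomial tail, polynomially small differences in the discount can be detected (Corollary 4.2).
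- We find the optimal rate for the discount of a Pitman–Yor Gaussian mixture (Theorem 5.1).

## 2. Preliminaries and background

The positive constants $C,c$ may change from line to line. They depend on the fixed ingredients of the model, but not on $n$. We write $\Phi(f)=\int f\,d\Phi$, and $\mathrm{TV}$ for total variation distance.

### 2.1 Poisson process

Let $N$ be a Poisson process with mean measure $\nu$. The Mecke formula (Last and Penrose, 2017) states that
$$\mathbb E\sum_{x\in N}F(x,N)=\int\mathbb EF(x,N+\delta_x)\,\nu(dx). \tag{1}$$
If $F$ is bounded and $|F(N+\delta_x)-F(N)|\le\beta(x)$, then
$$\log\mathbb Ee^{F-\mathbb EF}\le\int(e^{\beta}-1-\beta)\,d\nu . \tag{2}$$
This follows from the modified logarithmic Sobolev inequality of Wu (2000) by Herbst's argument.

### 2.2 Completely random measures

We write $\Phi\sim\mathrm{CRM}(\rho,\mu)$ if $\Phi=\sum_jz_j\delta_{\tau_j}$, where the $(z_j,\tau_j)$ form a Poisson process with mean measure $\rho(dz)\mu(d\tau)$. Then $\mathbb Ee^{-\Phi(f)}=\exp\{-\int\psi(f)\,d\mu\}$, where $\psi(u)=\int(1-e^{-uz})\rho(dz)$.

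The SGGP with parameter $\vartheta=(\theta_q,d_q)_{q\le Q}$ has
$$\rho_\vartheta(z)=\sum_{q=1}^Q\frac{\theta_q}{\Gamma(1-d_q)}z^{-1-d_q}e^{-z},\qquad \psi(u)=\sum_{q=1}^Q\theta_q\frac{(1+u)^{d_q}-1}{d_q}.$$
Here $\theta_q>0$ and $d_q\in I_q$, where $I_1,\dots,I_Q$ are disjoint compact subintervals of $(0,1)$, listed in decreasing order. An interval may be a single point, in which case $d_q$ is *known*. If $Q\ge2$ we also allow $I_Q=\{0\}$. This is a gamma component, and it contributes $\theta_Q\log(1+u)$ to $\psi$. We put $|\theta|=\sum_q\theta_q$, and $\sum'$ denotes a sum that omits the gamma component.

### 2.3 Bernstein polynomials

Fix $W\ge2$ and let $D=W-1$. Let $S$ be the simplex of probability vectors on $W$ words. For $x\in\mathbb N^W$ with $|x|=\ell$, let $B_x(\tau)=\binom{\ell}{x}\tau^x$. There are $J_\ell=\binom{\ell+D}{D}$ such $x$.

**Lemma 2.1.**

1. *If $p$ is a polynomial of degree at most $k\le\ell/2$ and $|p|\le1$ on $S$, then $p=\sum_{|x|=\ell}b_xB_x$ with $\sum|b_x|\le J_\ell e^{2Wk^2/\ell}$.*
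2. *If $|x|\le\ell$, there is a polynomial $\tilde B_x$ of degree at most $k$ with $\sup_S|B_x-\tilde B_x|\le C\ell^De^{-k^2/(4\ell)}$.*

## 3. The model and the main result

Let $\mu$ be a Dirichlet distribution on $S$ with arbitrary positive parameters. The model is
$$\Phi\sim\mathrm{CRM}(\rho_\vartheta,\mu),\qquad\Lambda_i|\Phi\sim\mathrm{CRM}(\bar\rho,\Phi),\qquad N_i|\Lambda_i\sim\text{Poisson Process}(\Lambda_i),$$
with the documents $1\le i\le n$ independent given $\Phi$. Each point $\tau$ of $N_i$ emits one word with distribution $\tau$. We observe only the word counts $X_i\in\mathbb N^W$, whose joint law is denoted by $P^n_\vartheta$. The measures $\mu$ and $\bar\rho$ are known.

In the language of the Chinese restaurant franchise, tables with $\ell\ge1$ customers occur with intensity $\lambda_\ell\Phi$, where
$$\lambda_\ell=\int e^{-z}\frac{z^\ell}{\ell!}\,\bar\rho(dz).$$
We consider two kinds of tail as $\ell\to\infty$, and attach to each a *resolution* $L_n$.

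- **(T1)** $-\log\lambda_\ell\asymp\ell^a$ for some $0<a\le1$. Then $L_n=(\log n)^{(1+a)/(2a)}$.
- **(T2)** $-\log\lambda_\ell\asymp\ell\log\ell$. Then $L_n=\log n/\log\log n$.

Gamma and generalized gamma processes satisfy (T1) with $a=1$. The intensity $z^{-1}e^{-z^a}dz$ satisfies (T1) with exponent $a$. Every nonzero $\bar\rho$ with bounded support, such as that of a beta process, satisfies (T2).

Under the prior $\Pi$, the pairs $(\theta_q,d_q)$ are independent and each $\theta_q$ has an exponential moment. The pair $(\log\theta_q,d_q)$ has a bounded, continuous, positive density on $\mathbb R\times I_q$, or on $\mathbb R$ if $d_q$ is known. Gamma priors on the weights are allowed.

Fix a true value $\vartheta^0$, with each unknown $d_q^0$ interior to $I_q$. We say that there is a *tie* if some $d_q^0$ equals $d_1^0/2$. Put
$$K=L_n^{D},\qquad r_q=K^{\frac12-d_q^0/d_1^0},\qquad s_q=\begin{cases}r_q\log K& \text{if $d_q$ is unknown,}\\ r_q&\text{if $d_q$ is known.}\end{cases}$$

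**Theorem 3.1.** *Assume (T1) or (T2).*

*(a) Let $d_q^0>d_1^0/2$. Let $R_n\to\infty$, with $R_n/\log\log K\to\infty$ if there is a tie. Then*
$$\mathbb E_{\vartheta^0}\,\Pi\big(|d_q-d_q^0|>R_nr_q\ \text{ or }\ |\theta_q-\theta_q^0|>R_ns_q\ \big|\ X_1,\dots,X_n\big)\to0 .$$

*(b) No procedure improves on these rates. Let $d_q^0>d_1^0/2$. For every $\eta>0$ there are $c>0$ and $\vartheta^n\to\vartheta^0$ such that*
$$\limsup_n\mathrm{TV}(P^n_{\vartheta^n},P^n_{\vartheta^0})\le\eta,\qquad|\theta^n_q-\theta_q^0|\ge cs_q,$$
*and also $|d_q^n-d_q^0|\ge cr_q$ if $d_q$ is unknown.*

*(c) If $d_q^0<d_1^0/2$, then no estimator of $\theta_q$, or of an unknown $d_q$, is consistent throughout a neighbourhood of $\vartheta^0$.*

**Note 1:** The bounds in the proof of (a) are uniform over compact sets of admissible values $\vartheta^0$ without ties. Hence posterior medians are locally minimax in rate there. In particular, the optimal rate for the leading discount is $K^{-1/2}$, whatever its value.

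**Note 2:** The threshold in (c) is that of Aït-Sahalia and Jacod (2012). The new content is in (a) and (b): everything above the threshold can still be learned from words, at exactly these rates.

**Example 1: The SGGP-Gamma-Poisson process.** Pandey and Dukkipati (2016) use a gamma $\bar\rho$, the known discounts $0.4,\,0.3,\,0.2,\,0.1,\,0$, and gamma priors on the weights. The optimal rates for the weights of $0.4$ and $0.3$ are $(\log n)^{-D/2}$ and $(\log n)^{-D/4}$, up to the factor $\log\log K$ that the tie at $0.2$ costs in our upper bound. The weights of $0.1$ and $0$ cannot be learned.

We first show that a corpus amounts to the moments of $\Phi$ up to a degree of order $L_n$. We then bound the information in these moments, and in Section 4 we extract it. Proofs are deferred to the appendix.

### 3.1 Reducing the corpus to moments

Let $\bar\psi$ be the Laplace exponent of $\bar\rho$. Since $\bar\psi(1-y)=\sum_{\ell\ge1}\lambda_\ell(1-y^\ell)$, we have
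$$\mathbb E[s^{X_i}|\Phi]=\exp\Big\{\sum_{x\ne0}\nu_x(s^x-1)\Big\},\qquad\nu_x=\lambda_{|x|}\Phi(B_x). \tag{3}$$
Thus, given $\Phi$, a document is the sum of independent Poisson$(\nu_x)$ numbers of tables with word counts $x$.

**Proposition 3.2.** *Assume (T1) or (T2). There are $k\le CL_n$ and a Markov kernel, not depending on $\vartheta$, that turns the moments of $\Phi$ of degree at most $k$ into a corpus whose law is within $C|\theta|/n$ of $P_\vartheta^n$ in total variation.*

Call a sequence of degrees $k\to\infty$ *reachable* if, for large $n$, there is $\ell\ge2k$ with
$$\ell^We^{2Wk^2/\ell}/\lambda_\ell\le n^{1/16}.$$

**Proposition 3.3.** *If $k$ is reachable, there are estimators $\hat\Phi(p)$ such that, with probability at least $1-2^{|\theta|}n^{-c}$ for large $n$,*
$$|\hat\Phi(p)-\Phi(p)|\le n^{-1/8}$$
*simultaneously for all polynomials $p$ of degree at most $k$ with $|p|\le1$ on $S$. Under (T1) or (T2), $k=\lfloor cL_n\rfloor$ is reachable for small $c$.*

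The estimator is a form of decompounding (Buchmann and Grübel, 2003). Comparison of moments is a standard device for mixtures; see Wu and Yang (2020), and Lee and Kennedy (2026) for binomial mixtures.

### 3.2 The information in the moments

Counting moments does not by itself give a lower bound. They are real numbers known with great precision, and each depends on all the atoms of $\Phi$. Moreover, different leading discounts give mutually singular laws of $\Phi$.

In the next theorem $(S,\mu)$ is any probability space and $K\ge1$ is any number. Fix $C_0,\alpha>0$. We call $v:S\to\mathbb R^m$ *$K$-spread* if there is a probability measure $\pi$ such that
$$\mu=g\pi,\qquad\int g^{-\alpha}d\pi\le C_0,\qquad\int vv^{\top}d\pi=I,\qquad\sup|v|^2\le C_0K. \tag{4}$$
Taking traces gives $m\le C_0K$.

**Theorem 3.4.** *Let $v$ be $K$-spread and let $0<\epsilon\le1$. Let $(\vartheta_t)_{0\le t\le1}$ be a $C^1$ path of SGGP parameters along which*
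$$\theta_1\epsilon^{-d_1}\ge K/C_0,\qquad\sum_q\theta_q\epsilon^{-d_q}\le C_0K.$$
*Write $\rho_t=\rho_{\vartheta_t}$ and $\dot\rho_t=\partial_t\rho_t$. The total variation distance between the laws of $\Phi(v)$ at the two ends of the path is at most*
$$C\sup_t\left\{\Big(\int_\epsilon^\infty\frac{\dot\rho_t^2}{\rho_t}\,dz\Big)^{1/2}+\sqrt K\,\sup_{z\le\epsilon}\frac{|\dot\rho_t(z)|}{\rho_t(z)\,(1+\log(\epsilon/z))}\right\}, \tag{5}$$
*where $C$ depends only on $C_0$, $\alpha$ and the intervals $I_q$.*

The first term is the square root of the Fisher information in the atoms heavier than $\epsilon$, of which there are about $K$. The second says that the infinitely many lighter atoms count as only about $K$ further observations.

The proof uses integration by parts in the jump sizes (Bichteler et al., 1987; see Clément and Gloter, 2015, for a statistical application). Its new ingredient is to project the perturbation of the atoms with a random least-squares hat matrix, and to bound the projection by a self-bounding use of (1). This gives the sharp dependence on $K$.

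**Example 2: Polynomials.** On the simplex, let $\pi$ be Dirichlet$(\frac12,\dots,\frac12)$. Let $v$ be an $L^2(\pi)$-orthonormal basis of the polynomials of degree at most $k$. The measure $\pi$ is the image of the uniform law on the unit sphere of $\mathbb R^W$ under coordinatewise squaring. Our polynomials pull back into the space of polynomials of degree at most $2k$ on the sphere. That space is rotation invariant, so its reproducing kernel equals its dimension on the diagonal. Hence $|v|^2\le Ck^D$. For Dirichlet $\mu$, the function $g^{-\alpha}$ is $\pi$-integrable for small $\alpha$. So $v$ is $k^D$-spread.

The same holds on $[0,1]^D$ when $\mu$ has a continuous positive density. There we take the product arcsine law, products of Chebyshev polynomials, and $\alpha=1/2$.

From now on, put
$$\epsilon=K^{-1/d_1^0},\qquad A_q=\theta_q\epsilon^{-d_q}/K, \tag{6}$$
and let $A_q^0$ be the value of $A_q$ at $\vartheta^0$. Such a change of coordinates is familiar from high-frequency estimation of stable processes (Brouste and Masuda, 2018). Let $U_n(\eta)$ be the set of $\vartheta$ that satisfy, for every $q$,
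$$\begin{aligned}
|\log(A_q/A_q^0)|+|d_q-d_q^0|&\le\eta r_q&&\text{if }d_q^0>d_1^0/2,\\
|\log(\theta_q/\theta_q^0)|+|d_q-d_q^0|&\le\eta(\log K)^{-3/2}&&\text{if }d_q^0=d_1^0/2,\\
|\log(\theta_q/\theta_q^0)|+|d_q-d_q^0|&\le\eta&&\text{if }d_q^0<d_1^0/2.
\end{aligned}$$

**Corollary 3.5.** *Under (T1) or (T2), for all small $\eta>0$,*
$$\limsup_n\sup_{\vartheta\in U_n(\eta)}\mathrm{TV}(P^n_\vartheta,P^n_{\vartheta^0})\le C\eta.$$

## 4. Inference via localized polynomials

For the upper bound we integrate $\Phi$ against about $K$ nonnegative polynomials, each concentrated near one point of a grid. The results behave like weakly dependent increments of a subordinator, and their empirical Laplace transform separates the parameters. With the notation (6), let
$$\Delta(\vartheta)=\sum\nolimits'\big(|A_q-A_q^0|+A_q^0|d_q-d_q^0|\big),\qquad\Delta_n=\sqrt K\min(1,\Delta).$$

**Proposition 4.1.** *Let $\bar\rho$ be arbitrary and $k$ reachable. Let $K\asymp k^D$ satisfy $K^{1+1/d_1^0}\le n^{1/8}$. For large $n$ and every $R\ge1$, there is a test $\chi$ such that*
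$$\mathbb E_{\vartheta^0}\chi\le Ce^{-cR}+Cn^{-c},\qquad\mathbb E_\vartheta(1-\chi)\le Ce^{-c\Delta_n(\vartheta)}+2^{|\theta|}n^{-c}$$
*for all $\vartheta$ with $\Delta_n(\vartheta)\ge R$ and $|\theta|\le\log^2K$.*

**Corollary 4.2.** *Suppose that $\lambda_\ell\ge\ell^{-\beta}$ for some $\beta$ and all large $\ell$, as holds for a stable $\bar\rho$. There is $c>0$ such that, for each fixed $B$, the value $\vartheta^0$ can be tested against $\{|d_1-d_1^0|\ge n^{-c},\ |\theta|\le B\}$ with both errors tending to zero uniformly.*

Thus the *large* jumps of the object-specific measure govern how well the *small* jumps of the base measure can be learned. Long documents are also exploited by Cirkovic and Wang (2026), for estimating a finite topic matrix.

## 5. Pitman–Yor mixtures

Let $\mu$ have a continuous positive density on $[0,1]^D$. Let $P$ be a Pitman–Yor process with base $\mu$, fixed concentration $b>0$, and discount $d$ in a compact interval $I\subset(0,1)$. Given $P$, draw $X_1,\dots,X_n$ independently from $P*\mathcal N(0,I_D)$. Denote their marginal law by $P_d^n$.

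**Theorem 5.1.** *Let $K=(\log n/\log\log n)^D$. There is an estimator with $\hat d-d=O_P(K^{-1/2})$, uniformly in $d\in I$. This rate is optimal, since for every interior point $d$ of $I$,*
$$\lim_{\eta\to0}\limsup_n\mathrm{TV}\big(P_d^n,P^n_{d+\eta/\sqrt K}\big)=0 .$$

In one dimension, therefore, halving the error in the discount requires raising the sample size to a power.

## 6. Conclusion

A prior on the parameters of the SGGP does recover the power law of the topics, and it does so at the optimal rate. For the usual object-specific measures that rate is polylogarithmic, with an exponent set by the dimension of the topic space.

Our results assume that the data follow the model and that $W$ is fixed. The constants depend on $W$, so the bounds are most informative for small alphabets and low-dimensional mixtures. We have not determined the rates when $W$ grows with $n$, the exact exponent in Corollary 4.2, or the rate for a component with $d_q=d_1/2$.

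## Appendix

### Proof of Lemma 2.1

Work in $L^2$ of the uniform probability on $S$. Consider the Bernstein–Durrmeyer operator $\mathcal M_\ell f=J_\ell\sum_{|x|=\ell}\langle f,B_x\rangle B_x$. By Derriennic (1985), it acts on the orthogonal polynomials of degree $k\le\ell$ as multiplication by
$$e_{\ell,k}=\prod_{i=0}^{k-1}\frac{\ell-i}{\ell+D+1+i}.$$
These numbers decrease in $k$. They satisfy $e_{\ell,k+1}\le e^{-k^2/(2\ell)}$, and $e_{\ell,k}\ge e^{-2Wk^2/\ell}$ when $k\le\ell/2$.

For part 1, write $p=\mathcal M_\ell f$ with $\|f\|_2\le1/e_{\ell,k}$. Since $\sum_{|x|=\ell}B_x=1$, the coefficients $b_x=J_\ell\langle f,B_x\rangle$ satisfy $\sum|b_x|\le J_\ell\|f\|_1$.

For part 2, let $\tilde B_x$ be the orthogonal projection of $B_x$ on the polynomials of degree at most $k$. For $k<i\le\ell$, the trace of $\mathcal M_i$ on the orthogonal complement is
$$J_i\sum_{|x|=i}\|B_x-\tilde B_x\|_2^2\le J_ie_{i,k+1}.$$
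Finally, Markov's inequality $\|\nabla f\|_\infty\le C\ell^2\|f\|_\infty$ implies $\|f\|_\infty\le C\ell^D\|f\|_2$ for polynomials of degree at most $\ell$. ∎

### Proof of Proposition 3.2

Generate documents as in (3), with $\nu_x$ replaced by $\lambda_{|x|}\Phi(\tilde B_x)_+$ for $|x|\le\ell$, and by zero otherwise. Couple the Poisson variables. Given $\Phi$, the two corpora differ with probability at most
$$n\,\Phi(S)\Big(\sum_{i>\ell}\lambda_i+C\sum_{|x|\le\ell}\sup_S|B_x-\tilde B_x|\Big).$$
Under (T1), take $\ell=\lceil C(\log n)^{1/a}\rceil$ with $C$ large, and then $k=\lceil C'L_n\rceil$ with $C'$ large. Under (T2), take $k=\ell=\lceil CL_n\rceil$, so that $\tilde B_x=B_x$. In both cases the bracket is at most $n^{-2}$. Since $\mathbb E\Phi(S)=|\theta|$, the claim follows. ∎

### Proof of Proposition 3.3

Take $\ell$ as in the definition of reachability. For large $n$ we have $J_\ell\le\ell^W\le n^{1/16}$. Let $\varphi$ be the generating function (3), let $\hat\varphi$ be its empirical version, and put $r=1-1/\ell$. Write $P_x$ and $\hat P_x$ for the coefficients of $\varphi$ and $\hat\varphi$.

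On the polydisc $\max_w|s_w|\le r$, we have $|\hat\varphi-\varphi|\le\mathcal E:=\sum_x|\hat P_x-P_x|r^{|x|}$. By Cauchy–Schwarz,
$$\mathbb E[\mathcal E|\Phi]\le n^{-1/2}\sum_x\sqrt{P_x}\,r^{|x|}\le n^{-1/2}\ell^{W/2}\le n^{-15/32}.$$
Also $|\varphi|\ge e^{-2\bar\psi(1)\Phi(S)}$, and $\mathbb Ee^{\Phi(S)/2}=e^{-\psi(-1/2)}\le2^{|\theta|}$. So, outside an event of probability at most $2^{|\theta|}n^{-c}$, we have $\mathcal E\le n^{-3/8}$ and $|\varphi|\ge n^{-1/16}$.

Then $\hat\varphi$ has an analytic logarithm on the polydisc that is within $2n^{-5/16}$ of $\log\varphi$. Let $\hat\nu_x$, $x\ne0$, be its Taylor coefficients, set to zero if no logarithm exists. Since $r^{-\ell}\le4$, Cauchy's estimate gives $|\hat\nu_x-\nu_x|\le n^{-1/4}$ for $|x|=\ell$. With $b_x$ from Lemma 2.1, put $\hat\Phi(p)=\lambda_\ell^{-1}\sum b_x\hat\nu_x$. Its error is at most $n^{-1/4+1/16}$.

For reachability under (T1), take $\ell\sim c_1(\log n)^{1/a}$ with $c_1$ small, and then $k\sim c_2L_n$ with $c_2$ small in terms of $c_1$. Under (T2), take $\ell=2k\sim c_1L_n$. ∎

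### Proof of Theorem 3.4

Divide all weights by $\epsilon$, which does not change the total variation distance. The points $(z_j,\tau_j)$ now have mean measure $K\varrho_t(z)\,dz\,\mu(d\tau)$, where $\varrho_t(z)=\epsilon\rho_t(\epsilon z)/K$. We drop the index $t$ and write $d=d_1$. By hypothesis,
$$\varrho(z)\asymp z^{-1-d}\quad\text{on }(0,2]. \tag{7}$$
Put
$$w(z)=1-e^{-z},\quad\omega(z)=1+\log_+(1/z),\quad v_j=v(\tau_j),\quad\xi_j=w(z_j)v_j,\quad Y=\sum_jz_jv_j.$$
Let $f$ be a real trigonometric polynomial on $\mathbb R^m$ with $|f|\le1$. Such functions determine the total variation distance, so it suffices to bound $\partial_t\mathbb Ef(Y)$ by (5).

**Step 1: moving the small atoms.** Differentiating the Lévy–Khintchine formula gives
$$\partial_t\mathbb Ef(Y)=K\iint\mathbb E[f(Y+zv(\tau))-f(Y)]\,\dot\varrho(z)\,dz\,\mu(d\tau).$$
By (1), the part $z>1$ is the covariance of $f(Y)$ with $\sum_{z_j>1}(\dot\varrho/\varrho)(z_j)$. Its absolute value is at most $(K\int_1^\infty\dot\varrho^2/\varrho)^{1/2}$, which is the first term of (5).

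For the rest, define $\phi$ by $(w\phi\varrho)(z)=\int_z^1\dot\varrho$ for $z\le1$, and $\phi=0$ for $z>1$. By Fubini's theorem and (1), the part $z\le1$ equals
$$\mathbb E\langle\nabla f(Y),Z\rangle,\qquad Z=\sum_j\phi_j\xi_j,\quad\phi_j=\phi(z_j).$$
Let $\eta=\sup_{z\le1}|\dot\varrho|/(\omega\varrho)$, the inner supremum in (5). Then (7) gives $|\phi|\le C\eta\omega$. On $(0,1)$ we have $w\phi'=-\dot\varrho/\varrho-\phi\,w\,(\log(w\varrho))'$, so also $|w\phi'|\le C\eta\omega$. By linearity, it remains to prove that
$$|\mathbb E\langle\nabla f(Y),Z\rangle|\le C\sqrt K \tag{8}$$
for every locally Lipschitz $\phi$ that vanishes on $[1,\infty)$ and satisfies $|\phi|+|w\phi'|\le\omega$.

**Step 2: projection.** Retain each point with probability $z/(z+\delta)$, where $0<\delta<1$. This gives a finite Poisson process, with $\varrho$ replaced by $\varrho_\delta=\varrho\,z/(z+\delta)$. Since $\sum|\phi_j||\xi_j|$ is integrable, dominated convergence reduces (8) to the same bound for the thinned process, uniformly in $\delta$. We work with that process from now on.

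For $\varsigma>0$, define
$$V=\varsigma I+\sum_j\xi_j\xi_j^\top,\qquad H_{jk}=\xi_j^\top V^{-1}\xi_k,\qquad a_j=\sum_kH_{jk}\phi_k=\xi_j^\top V^{-1}Z.$$
Then $0\preceq H\preceq I$ and $\operatorname{tr}H\le m$. The vector $\sum a_j\xi_j=(I-\varsigma V^{-1})Z$ has norm at most $|Z|$. It tends to $Z$ as $\varsigma\to0$, because $Z$ lies in the span of the $\xi_j$. So it suffices to prove (8) with $\sum a_j\xi_j$ in place of $Z$, uniformly in $\varsigma$ and $\delta$.

**Step 3: small atoms have little leverage.** We claim that
$$\mathbb E\sum_{z_j\le y}H_{jj}\le CKy^{c},\qquad0<y\le1. \tag{9}$$
Let $\beta_0=(1-\max I_1)/2$ and $y_1=y^{\beta_0}$. If $y_1<\delta$, the expected number of points below $y$ is at most $CKy^{1-d}/\delta\le CKy^{\beta_0}$, and (9) holds.

Suppose that $y_1\ge\delta$. The number of points in $(y_1,2]$ has mean $n_1\asymp Ky_1^{-d}$. Let $\hat\Sigma=n_1^{-1}\sum_{y_1<z_j\le2}v_jv_j^\top$ and $\Sigma=\int vv^\top d\mu$. In Frobenius norm,
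$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2=n_1^{-1}\int|v|^4d\mu\le CKy_1^d.$$
Put $u=y_1^{d/3}$. The expected number of eigenvalues of $\hat\Sigma-\Sigma$ below $-u/4$ is then at most $CKu$. By (4), $\Sigma\succeq u(I-\Sigma')$, where $\Sigma'=\int_{g<u}vv^\top d\pi$ has trace at most $CKu^\alpha$. So at most $CKu^\alpha$ eigenvalues of $\Sigma'$ exceed $1/2$.

Consequently there is a random subspace $E$, of expected codimension at most $CK(u+u^\alpha)$, on which $\hat\Sigma\succeq(u/4)I$ as a quadratic form. On $E$ we thus have $V\succeq\sigma I$, with $\sigma=cKy_1^{2-d}u$.

Let $V'=\sum_{z_j\le y}\xi_j\xi_j^\top\preceq V$. The sum in (9) equals $\sum_ie_i^\top V'e_i$ for any $V$-orthonormal basis $(e_i)$. Choose one that contains a basis of $E$ which is also orthogonal in the Euclidean sense. The vectors in $E$ contribute at most $\operatorname{tr}V'/\sigma$, and each other vector contributes at most one. Since $\mathbb E\operatorname{tr}V'\le CK^2y^{2-d}$, the left side of (9) is at most
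$$CK\big(u+u^\alpha+(y/y_1)^{2-d}/u\big).$$
The last term in the bracket is at most $y^{1/2-1/6}$, which proves (9).

Summing over the ranges $e^{-i-1}<z\le e^{-i}$, and using $\operatorname{tr}H\le m$ for $z>1$, gives
$$T:=\mathbb E\sum_jH_{jj}\,\omega(z_j)^2\le CK. \tag{10}$$

**Step 4: the size of the projection.** Let $U=\mathbb E\sum a_j^2$. It is finite, because $\sum a_j^2\le\sum\phi_j^2$. Since $H^2\preceq H$, we have $U\le\mathbb E\sum\phi_ja_j$. We evaluate the right side by (1).

Fix a configuration and a location $\tau$. Put $b=v(\tau)^\top V^{-1}Z$ and $\zeta=v(\tau)^\top V^{-1}v(\tau)$. By the Sherman–Morrison formula, an added point $(z,\tau)$ has diagonal entry and coefficient
$$H(z)=\frac{w^2\zeta}{1+w^2\zeta},\qquad a(z)=a^\circ(z)+H(z)\phi(z),\qquad a^\circ(z)=\frac{wb}{1+w^2\zeta}.$$
Let $z_0=\min(1,\zeta^{-1/2})$. On $(0,2z_0]$ we have $|a^\circ(z)|\asymp z|b|$. By (7), the bound $d\le\max I_1<1$, and the monotonicity of $z/(z+\delta)$,
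$$\int_0^{z_0}z\,\omega\varrho_\delta\,dz\le C\int_{z_0}^{2z_0}z\,\omega\varrho_\delta\,dz.$$
Hence $\int|\phi a^\circ|\varrho_\delta\le C\int_{z_0}^2|a^\circ|\,\omega\varrho_\delta$.

Either $z_0=1$, or $H\ge c$ on $[z_0,2]$. In both cases $\int_{z_0}^2\omega^2\varrho_\delta\le C(1+\int H\omega^2\varrho_\delta)$. Also $(a^\circ)^2\le2a^2+2H\omega^2$. By Cauchy–Schwarz,
$$\int\phi a\,\varrho_\delta\le\int H\omega^2\varrho_\delta+C\Big(\int(a^2+H\omega^2)\varrho_\delta\Big)^{1/2}\Big(1+\int H\omega^2\varrho_\delta\Big)^{1/2}.$$
Integrate against $K\mu(d\tau)$ and take expectations. By (1) and Cauchy–Schwarz again,
$$U\le T+C(U+T)^{1/2}(K+T)^{1/2}.$$
Together with (10), this gives $U\le CK$.

**Step 5: integration by parts.** Condition on the number of points and on their locations. Write $z=\log(1+e^s)$, so that $\partial_s=w\,\partial_z$ and $\partial Y/\partial s_j=\xi_j$. The $s_j$ are independent, with a density $p\propto w\varrho_\delta$ that has exponential tails. Up to an additive constant,
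$$\log p=\log\frac wz+\log\big(z\varrho e^{\epsilon z}\big)-\epsilon z+\log\frac z{z+\delta}.$$
Each term has uniformly bounded first and second derivatives in $s$. To see this, use $\partial_s=(w/z)\,z\partial_z$ and $\partial_s\log(w/z)=e^{-z}-w/z$. For the second term, applying $z\partial_z$ once and twice gives minus a weighted mean of the $d_q$ and their weighted variance.

Let $\partial_j=\partial/\partial s_j$ and $\operatorname{div}a=\sum_j\big(\partial_ja_j+a_j(\log p)'(s_j)\big)$. Integration by parts gives
$$\mathbb E\Big\langle\nabla f(Y),\sum_ja_j\xi_j\Big\rangle=-\mathbb E[f(Y)\operatorname{div}a],$$
$$\mathbb E(\operatorname{div}a)^2=\mathbb E\Big[\sum_{j,k}\partial_ja_k\,\partial_ka_j-\sum_ja_j^2(\log p)''(s_j)\Big].$$
These identities extend from smooth compactly supported fields to $a$, since $a$ is locally Lipschitz and both $a$ and its derivatives grow at most linearly in $s$.

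From $\partial_k\xi_k=e^{-z_k}\xi_k$ we get
$$\partial_ka_j=e^{-z_k}\big(1_{j=k}\,a_k-2H_{jk}a_k+H_{jk}\phi_k\big)+H_{jk}(w\phi')(z_k).$$
Since $\sum_jH_{jk}^2\le H_{kk}\le1$, it follows that
$$\sum_{j,k}(\partial_ka_j)^2\le C\sum_k\big(a_k^2+H_{kk}\,\omega(z_k)^2\big).$$
Removing the conditioning, we obtain $\mathbb E(\operatorname{div}a)^2\le C(U+T)\le CK$. This proves (8). ∎

### Proof of Corollary 3.5

By Proposition 3.2 and Example 2, it suffices to bound (5). Take the path from $\vartheta^0$ to $\vartheta$ that is linear in the coordinates $(\log\theta_q,d_q)$. It is also linear in $\log A_q$. Along it, $\theta_q\asymp1$ for all $q$, and $z^{d_q}\asymp z^{d_q^0}$ on $[\epsilon,1]$ whenever $d_q^0\ge d_1^0/2$. So the hypotheses of Theorem 3.4 hold.

Let $\rho_q$ be the $q$th summand of $\rho$. On $(0,1]$ we have $\rho_q/\rho\le Cz^{d_1-d_q}$. We bound the contribution of each $\dot\rho_q$ separately. In every case the range $z>1$ contributes $O(\eta^2)$ to the integral.

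*Case $d_q^0>d_1^0/2$.* Here $|\dot\rho_q|\le C\eta r_q(1+|\log(z/\epsilon)|)\rho_q$. Hence
$$\int_\epsilon^1\dot\rho_q^2/\rho\le C\eta^2r_q^2\,\epsilon^{d_1^0-2d_q^0}=C\eta^2.$$
The second term of (5) is at most $C\eta r_q\sqrt K\epsilon^{d_1^0-d_q^0}=C\eta$.

*Case $d_q^0<d_1^0/2$.* For small $\eta$ we have $d_1-2d_q\ge c$ along the path, and $|\dot\rho_q|\le C\eta(1+|\log z|)\rho_q$. The integral is at most $C\eta^2$. The second term is at most $C\eta\sqrt K\epsilon^{d_1-d_q}\log K=o(1)$.

*Case $d_q^0=d_1^0/2$.* The last bound on $\dot\rho_q$ gains the factor $(\log K)^{-3/2}$. Since $\int_\epsilon^1(1+|\log z|)^2\,dz/z\le C\log^3K$, the integral is at most $C\eta^2$. The second term is $O((\log K)^{-1/2})$. ∎

### Proof of Proposition 4.1

**The statistic.** Let $4\gamma$ be the smallest positive element of $\bigcup I_q$, and fix an integer $h$ with $2h\gamma>D$. Take an odd $L\asymp k$ with $2hDL\le k$. With $T_L$ the Chebyshev polynomial, put
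$$F(u)=\big(T_L(u)/(Lu)\big)^{2h}.$$
This is a polynomial. Since $|T_L(u)|=|\sin(L\arcsin u)|$, we have $0\le F(u)\le\min(1,|Lu|^{-2h})$ on $[-1,1]$, and $F(y/L)\to(\sin y/y)^{2h}$.

Use $\tau_1,\dots,\tau_D$ as coordinates, and fix a closed cube in the interior of $S$. Let $u_1,\dots,u_M$ be the points of $L^{-1}\mathbb Z^D$ in this cube, so that $M\asymp K$. Define
$$p_j(\tau)=\prod_{i=1}^DF(\tau_i-u_{ji}),\qquad G(t)=\frac1M\sum_{j=1}^Me^{-t\Phi(p_j)/\epsilon}.$$
Throughout, $t$ stays in a fixed compact subset of $(0,\infty)$. The density $\mu'$ of $\mu$ is continuous and positive near the cube. At any fixed positive distance from the cube, $p_j^\gamma=o(L^{-D})$. Therefore
$$\sup_\tau\sum_jp_j(\tau)^\gamma\le C,\qquad\int p_j^\gamma\,d\mu\le C/K. \tag{11}$$
Moreover, dominated convergence gives
$$\kappa_j(d):=\frac Kd\int p_j^d\,d\mu=g_j\kappa(d)+o(1)\quad\text{in }C^1[4\gamma,1], \tag{12}$$
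uniformly in $j$. Here $g_j=KL^{-D}\mu'(u_j)\asymp1$ and $\kappa(d)=d^{-1}\big(\int_{\mathbb R}|\sin y/y|^{2hd}dy\big)^D$.

**Its mean.** For $\gamma\le d\le1$ we have $|(1+u)^d-1-u^d|\le u^\gamma$. Also $\log(1+u)\le u^\gamma/\gamma$ and $\epsilon^{-\gamma}\le K^{1/4}$. By (11),
$$\mathbb E_\vartheta G(t)=\frac1M\sum_je^{-\Psi_j(t)},\qquad\Psi_j(t)=\sum\nolimits'A_q\kappa_j(d_q)t^{d_q}+O(|\theta|K^{-3/4}). \tag{13}$$

**Its concentration.** Suppose that $\sum'A_q\le C_1$, for a fixed constant $C_1$. By (11), adding an atom of weight $z$ changes $\sqrt KG(t)$ by at most
$$\beta(z)=CK^{-1/2}\min\big(z/\epsilon,(z/\epsilon)^\gamma\big).$$
For large $n$ we have $\beta(z)\le(1+z)/2$. Every nonzero $d_q$ is at least $4\gamma$, so
$$\int\beta^2e^\beta\rho_\vartheta\,dz\le\frac CK\Big(\sum\nolimits'\theta_q\epsilon^{-d_q}+|\theta|\epsilon^{-2\gamma}\Big)\le C.$$
Applying (2) to $\pm\sqrt KG(t)$ gives
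$$\mathbb E_\vartheta\exp\big(\sqrt K\,|G(t)-\mathbb E_\vartheta G(t)|\big)\le C. \tag{14}$$

**Separation.** Continue to assume $\sum'A_q\le C_1$, and suppose that $\Delta\ge K^{-1/2}$. The difference $\sum'A_q\kappa(d_q)t^{d_q}-\sum'A_q^0\kappa(d_q^0)t^{d_q^0}$ equals
$$\sum\nolimits'\big(A_q\kappa(d_q)-A_q^0\kappa(d_q^0)\big)\,t^{d_q}+\sum\nolimits'A_q^0\kappa(d_q^0)(d_q-d_q^0)\,\frac{t^{d_q}-t^{d_q^0}}{d_q-d_q^0}, \tag{15}$$
where the quotient is read as $t^{d_q}\log t$ if $d_q=d_q^0$. The absolute values of the coefficients sum to at least $c\Delta$.

Because the $I_q$ are disjoint, a nontrivial combination of these functions is a nonzero exponential polynomial in $\log t$ with at most $2Q$ terms. By Rolle's theorem it has at most $2Q-1$ positive zeros. By compactness of $\prod I_q$, the expression (15) therefore has absolute value at least $c\Delta$ at some $t\in\{1,\dots,2Q\}$.

Let $\Psi_j^0$ denote $\Psi_j$ at $\vartheta^0$. By (12) and (13), $\Psi_j(t)-\Psi^0_j(t)$ equals $g_j$ times (15), plus $o(\Delta)$. These differences thus have the same sign for all $j$, and absolute value at least $c\Delta$. The $\Psi_j$ are bounded, so
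$$|\mathbb E_\vartheta G(t)-\mathbb E_{\vartheta^0}G(t)|\ge c\Delta. \tag{16}$$

Now suppose that $\sum'A_q>C_1$. Multiply all the $\theta_q$ by a common factor so that $\sum'A_q=C_1$. This is a thinning of $\Phi$, and can only increase $G(1)$. If $C_1$ was chosen large enough, (13) shows that the mean of $G(1)$ after thinning is at most half of $\mathbb E_{\vartheta^0}G(1)\asymp1$. By (14),
$$\mathbb P_\vartheta\big(G(1)>\mathbb E_{\vartheta^0}G(1)-c\big)\le Ce^{-c\sqrt K}. \tag{17}$$

**The test.** Define $\hat G$ by substituting $\hat\Phi(p_j)_+$ for $\Phi(p_j)$. On the event of Proposition 3.3, $|\hat G-G|\le Cn^{-1/8}/\epsilon\le C/K$. Reject when
$$\max_{t\in\{1,\dots,2Q\}}|\hat G(t)-\mathbb E_{\vartheta^0}G(t)|>c_1R/\sqrt K,$$
where $c_1$ is a small constant. The two error bounds follow from (14), (16) and (17). ∎

### Proof of Corollary 4.2

For small $c'$, the degree $k=\lfloor n^{c'}\rfloor$ is reachable with $\ell=2k^2$, and $K=k^D$ satisfies the hypothesis of Proposition 4.1. Since $A_1^0=\theta_1^0$, the inequality $|d_1-d_1^0|\ge K^{-1/4}$ implies $\Delta_n\ge cK^{1/4}$. Take $R=cK^{1/4}$. ∎

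### Proof of Theorem 3.1

(a) We may assume that $R_n\le\log K$. Let $\mathcal A=\{\Delta_n\ge R_n\}$, and let $\chi$ be the test of Proposition 4.1 with $R=R_n$. Le Cam's inequality (Ghosal and van der Vaart, 2017, Chapter 6) states that, for $U=U_n(\eta)$,
$$\mathbb E_{\vartheta^0}\Pi(\mathcal A|X)\le\mathbb E_{\vartheta^0}\chi+\sup_{\vartheta\in U}\mathrm{TV}(P^n_\vartheta,P^n_{\vartheta^0})+\frac1{\Pi(U)}\int_{\mathcal A}\mathbb E_\vartheta(1-\chi)\,d\Pi. \tag{18}$$

Let $\pi_n$ be the product, over the $q$ with $d_q^0>d_1^0/2$, of $r_q^2$ if $d_q$ is unknown and of $r_q$ if it is known. Then $\pi_n\ge K^{-Q}$. The map $(\log\theta_q,d_q)\mapsto(\log A_q,d_q)$ has unit Jacobian. So, without a tie, $\Pi(U)\ge c_\eta\pi_n$.

We have $\sqrt KA_q^0=\theta_q^0/r_q$. Hence $\Delta_n\le R<\sqrt K$ implies, for each $q$ with $d_q^0>d_1^0/2$,
$$|A_q/A_q^0-1|+|d_q-d_q^0|\le Rr_q/\theta_q^0. \tag{19}$$
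The prior components are independent and have bounded densities, so
$$\Pi(\Delta_n\le R)\le CR^{2Q}\pi_n\qquad(R\ge1).$$
Here a component with $Rr_q/\theta_q^0>1/2$ is bounded by one, and the inequality is trivial for $R\ge\sqrt K$.

Split $\mathcal A$ into the set $\{|\theta|>\log^2K\}$ and the shells $\{i\le\Delta_n<i+1\}$. The last term of (18) is then at most
$$C_\eta\sum_{i\ge\lfloor R_n\rfloor}(i+1)^{2Q}e^{-ci}+C_\eta K^Q\big(2^{\log^2K}n^{-c}+e^{-c\log^2K}\big).$$
This tends to zero, because $\log K\asymp\log\log n$. A tie multiplies the bound by at most $\log^3K$, and it still tends to zero when $R_n/\log\log K\to\infty$.

By Corollary 3.5, the upper limit of (18) is at most $C\eta$, and $\eta$ is arbitrary. So (19) holds with $R=R_n$, with posterior probability tending to one. Finally,
$$\log(\theta_q/\theta_q^0)=\log(A_q/A_q^0)-(d_q-d_q^0)\log(1/\epsilon).$$
This gives the claim, after rescaling $R_n$ by a constant.

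(b) Change only the $q$th component. If $d_q$ is known, take $\theta_q^n=\theta_q^0e^{\eta' r_q}$. Otherwise take $d_q^n=d_q^0+\eta'r_q$ and $\theta_q^n=\theta_q^0\epsilon^{\eta'r_q}$, which leaves $A_q$ unchanged. In both cases $\vartheta^n\in U_n(\eta')$ and $|\theta^n_q-\theta_q^0|\asymp\eta's_q$. Apply Corollary 3.5 with $\eta'$ small.

(c) Any sufficiently small fixed change in the $q$th component stays in $U_n(\eta)$ for all $n$. By Corollary 3.5, the two laws then remain at total variation distance below $1/2$. No estimator can be consistent under both. ∎

### Proof of Theorem 5.1

By Pitman and Yor (1997, Proposition 21), we can write $P=\Phi/\Phi(S)$. Here $S=[0,1]^D$, the variable $\theta_1/d$ is Gamma$(b/d,1)$, and given $\theta_1$ the measure $\Phi$ is an SGGP with $Q=1$ and parameter $(\theta_1,d)$. Up to an arbitrarily small probability, we may restrict $\theta_1$ to a compact subset of $(0,\infty)$.

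**Lower bound.** Relative to the standard normal law, the mixture has density $\sum_xP(\tau^x)\mathrm{He}_x/x!$, where $\mathrm{He}_x$, $x\in\mathbb N^D$, are the Hermite polynomials. By orthogonality, truncation to $|x|\le k$ has $L^1$ error at most $(\sum_{i>k}D^i/i!)^{1/2}$. This is at most $n^{-2}$ for $k=\lceil C\log n/\log\log n\rceil$. Sampling from the normalized positive part of the truncation reproduces $P_d^n$ within $O(1/n)$. It uses only the moments of $\Phi$ of degree at most $k$.

Let $d'=d+\eta/\sqrt K$, $\epsilon=K^{-1/d}$ and $\theta_1'=\theta_1\epsilon^{d'-d}$. By Theorem 3.4, Example 2 and the first case in the proof of Corollary 3.5, the laws of these moments under $(\theta_1,d)$ and $(\theta_1',d')$ are within $C\eta$. This is uniform for $\theta_1$ in the compact set. Since $\epsilon^{d'-d}\to1$, the law of $\theta_1'$ is within $o(1)$ of the gamma law that corresponds to $d'$. This proves the lower bound.

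**Upper bound.** Take the polynomials $p_j$ from the proof of Proposition 4.1, with degree at most $k=\lfloor c\log n/\log\log n\rfloor$. The absolute values of their monomial coefficients sum to at most $C^k$. Given $P$, the variable $\mathrm{He}_x(X_1)$ has mean $P(\tau^x)$, and second moment at most $(Ck)^k$ for $|x|\le k$. So, for small $c$, sample averages $\hat P(p_j)$ estimate all the $P(p_j)$ within $n^{-1/8}$, with probability tending to one.

For $i=1,2$, let
$$\hat t_i=\inf\Big\{t:\frac1M\sum_je^{-t\hat P(p_j)_+}\le2^{-i}\Big\},$$
and define $y_i(d)\asymp1$ by $M^{-1}\sum_je^{-y_i(d)\kappa_j(d)}=2^{-i}$.

With $\epsilon=K^{-1/d}$, the empirical function at $t\Phi(S)/\epsilon$ equals $G(t)+o_P(1/K)$. By (13) and (14), given $\theta_1$,
$$G(t)=\frac1M\sum_je^{-\theta_1\kappa_j(d)t^d}+O_P(K^{-1/2}).$$
The empirical function is monotone, and the main term has derivative bounded away from zero on compact sets. Therefore
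$$\hat t_i\,\epsilon/\Phi(S)=(y_i(d)/\theta_1)^{1/d}+O_P(K^{-1/2}).$$
The unknown factors cancel in the ratio:
$$\log(\hat t_2/\hat t_1)=f_n(d)+O_P(K^{-1/2}),\qquad f_n(d)=\frac1d\log\frac{y_2(d)}{y_1(d)}.$$

Jensen's inequality gives $y_2\ge2y_1$. Implicit differentiation and (12) give $(\log y_i)'=-(\log\kappa)'+o(1)$ for both $i$. Hence $f_n'\le-\log2+o(1)$ on $I$. The minimizer $\hat d$ of $|f_n-\log(\hat t_2/\hat t_1)|$ over $I$ thus satisfies $\hat d-d=O_P(K^{-1/2})$. All the bounds used are uniform in $d\in I$. ∎
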